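\documentclass[reprint,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Curves of Support Vector Regression by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The training and generalization errors of $\varepsilon$-insensitive Support Vector Regression on correlated Gaussian data obey two self-consistent equations. Canatar and Chung obtained them with the replica method, and also from a general theorem that rests on Gordon's min-max inequality. Here, we give a short and self-contained proof. We show that the law of the trained predictor is dominated, up to a factor of order $\sqrt N$ in dimension $N$, by the law of the solution of a mean-field equation. The inequality follows from expanding two Jacobian determinants and using $k!=\int_0^\infty y^ke^{-y}dy$. The factor is small enough that Chebyshev's inequality completes the proof. The argument extends to unbounded spectra and to the ridgeless estimator itself, including its capacity point when $\varepsilon>0$.
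\end{abstract}

\maketitle

\section{Introduction}

How precisely a continuous variable can be read out from a noisy representation depends on the geometry of the noise and on the amount of data. Support Vector Regression ($\varepsilon$-SVR) makes this question quantitative by ignoring errors below a tolerance $\varepsilon$. For $P$ Gaussian samples in dimension $N$, Canatar and Chung~\cite{CC} found its learning curves in the limit of large $N$ at fixed \textit{load} $\alpha=P/N$. Their conclusions on capacity, double descent and optimal tolerance are all read off from these curves.

In this work, we prove their formulas directly. The trained predictor is the zero of a random map built from the data matrix. Replacing that matrix by one of rank two gives a \textit{mean-field} map, whose zero is easy to locate. At each fixed point the two maps can be coupled so that they take the same value, and their Jacobians can then be compared term by term. Changing variables turns this into an inequality between the laws of the two zeros.

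Apart from linear algebra and elementary probability, the proof of the main theorem uses only the change-of-variables formula. It needs no Gaussian min-max theorem, no minimax exchange, no concentration of Lipschitz functions, no uniform law of large numbers and no random matrix estimate.

The paper proceeds as follows.

In Sec.~\ref{sec:background}, we describe the existing proofs and the ideas we take from them.

In Sec.~\ref{sec:theory}, we state the learning curves and the comparison inequality. Appendices~\ref{app:comparison} and~\ref{app:curves} contain their complete proofs.

In Sec.~\ref{sec:ridgeless}, we extend the result to vanishing ridge and unbounded spectra. The additional argument is in Appendix~\ref{app:ridgeless}.

\section{Background}\label{sec:background}

Replica formulas for convex estimators have been proved by message passing~\cite{DM}, by leave-one-out expansions~\cite{EK}, and along two further lines that are closer to ours.

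The first uses Gordon's inequality~\cite{Gordon} and its convex form~\cite{Stojnic,TOH}. In this way, Loureiro et al.~\cite{Loureiro} treated generic convex losses with correlated teacher and student features. As shown in~\cite{CC}, their theorem specializes to the SVR formulas, and this is the simplest earlier proof we know. The same method covers isotropic SVR, including its feasibility threshold~\cite{SKA}. These theorems, like their recent matrix extension~\cite{GMH}, compare optimal \textit{values}. To reach the optimizer, one typically restricts to compact sets, reduces an auxiliary problem to a scalar one, and repeats the comparison for a constrained or perturbed objective. We compare the solutions themselves, so these steps are absent along with the min-max theorem. Our mean-field equation is the stationarity condition of Gordon's auxiliary problem, also studied in~\cite{MH}. Using its convexity for uniqueness and testing it on an explicit Gaussian point are ideas from this literature~\cite{MM,MRSY}.

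The second line counts stationary points with the Kac--Rice formula~\cite{MBB,AMS}. Asgari, Montanari and Saeed~\cite{AMS} showed that a first-moment count, in the joint space of weights and fitted values, gives sharp asymptotics for smooth convex losses. That work is the closest to ours in method, and we share its starting point. It evaluates the expected determinant asymptotically by random matrix theory and then analyzes a rate function on probability measures. We instead bound the expected determinant at finite $N$ by the Jacobian of another problem, and evaluate neither. The expansion we use is that of Godsil and Gutman for matchings~\cite{GG}. A different comparison for zeros of Gaussian processes, aimed at training dynamics, appears in~\cite{Panahi}. We are not aware of an earlier statement of Proposition~\ref{prop}.

\section{Theoretical Framework}\label{sec:theory}

We use the model of~\cite{CC}, normalized as in its appendix. The encoding features $\psi$ and centers $\bar\psi$ are jointly Gaussian vectors in $\bR^N$ with mean zero, covariances $\Sigma/N$ and $\Sigma_{\bar\psi}/N$, and cross-covariance $\Sigma_{\psi\bar\psi}/N$. The matrix $\Sigma$ is invertible. Labels are $\bar y=\bar w\cdot\bar\psi$, with variance $\rho>0$. Given $P$ independent samples, the weights $w$ minimize
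\begin{equation}\label{eq:svr}
\frac12|w|^2+\frac1{2\lambda}\sum_{\mu=1}^P\big[|w\cdot\psi^\mu-\bar y^\mu|-\varepsilon\big]_+^2 .
\end{equation}
The errors for a given training set are
\begin{align}
\cE_{tr}&=\frac1P\sum_{\mu=1}^P\big[|w\cdot\psi^\mu-\bar y^\mu|-\varepsilon\big]_+^2,\nonumber\\
\cE_g&=\bE_{\psi,\bar y}(w\cdot\psi-\bar y)^2 .
\end{align}
With $\tr=N^{-1}\Tr$, the best linear predictor and its error are
\begin{equation}
w_*=\Sigma^{-1}\Sigma_{\psi\bar\psi}\bar w,\qquad E_\infty=\rho-\tr\Sigma w_*w_*^\top .
\end{equation}
In all limits, $N\to\infty$, $\varepsilon\ge0$ is fixed, and $\alpha,\rho\in[1/K,K]$ for a constant $K$. No convergence of spectra is assumed.

\subsection{Learning Curves}

For a standard normal $\zeta$, let
\begin{equation}
f(x)=\bP(|\zeta|>x),\qquad g(x)=\frac{\bE[|\zeta|-x]_+^2}{f(x)} .
\end{equation}
Given two positive unknowns $\tilde\lambda$ and $C$, put $\tilde\varepsilon=\varepsilon/\sqrt C$, abbreviate $f=f(\tilde\varepsilon)$ and $g=g(\tilde\varepsilon)$, and define
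\begin{gather}
\tilde\alpha=\alpha f,\quad \theta=\frac{\lambda}{\tilde\lambda},\quad G=I+\frac{\tilde\alpha}{\tilde\lambda}\Sigma,\quad M=\Sigma G^{-1},\nonumber\\
\gamma=\frac{\tilde\alpha}{\tilde\lambda^2}\tr M^2,\quad W=E_\infty+\tr MG^{-1}w_*w_*^\top .
\end{gather}
The self-consistent equations of~\cite{CC} are
\begin{equation}\label{eq:sc}
\tilde\lambda=\lambda+\tr M,\qquad C=\frac{W}{1-g\gamma}.
\end{equation}
They predict the generalization error $C$ and the training error
\begin{equation}
C_{tr}=\Big(1-\frac{\tr M}{\tilde\lambda}\Big)^2fg\,C=\theta^2fg\,C .
\end{equation}

\begin{theorem}\label{thm:main}
For $\lambda>0$, Eq.~\eqref{eq:sc} has exactly one positive solution. If $\lambda>0$ is fixed and $\|\Sigma\|\le K$, then
\[
\bE|\cE_g-C|+\bE|\cE_{tr}-C_{tr}|\to0 .
\]
\end{theorem}

This is the main result of~\cite{CC}. Convergence in mean gives both the averaged errors and their self-averaging.

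\subsection{Comparison with a Mean-Field Equation}

We first write the optimality conditions in a symmetric form. By Gaussian regression,
\[
\psi^\mu=\Sigma^{1/2}\xi^\mu/\sqrt N,\qquad \bar y^\mu=w_*\cdot\psi^\mu+\sqrt{E_\infty}\,\zeta^\mu,
\]
where the rows $(\xi^\mu,\zeta^\mu)$ form a $P\times(N+1)$ matrix $A$ of independent standard normals. Encode the weights by
\[
u=\big(\Sigma^{1/2}(w-w_*)/\sqrt N,\;-\sqrt{E_\infty}\big),
\]
and let $u_0$ correspond to $w=0$, so that $|u_0|^2=\rho$. The residuals are $r=Au$. Let $\eta(r)=\sign(r)[|r|-\varepsilon]_+$ act entrywise and put $v=\eta(r)/\lambda$. Then
\begin{equation}\label{eq:obs}
\cE_g=|u|^2,\qquad \cE_{tr}=\lambda^2|v|^2/P .
\end{equation}
The minimizer satisfies $w=-\sum_\mu v_\mu\psi^\mu$. With $S=\diag(\Sigma/N,0)$ and $q=-A^\top v$, this reads $u=u_0+Sq$.

Now regard $x=(q,r)\in\bR^{N+1}\times\bR^P$ as a free variable, and let $u,v$ always denote
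\begin{equation}
(u,v)=T(x)=\big(u_0+Sq,\;\eta(r)/\lambda\big).
\end{equation}
The trained predictor gives a zero $x_A$ of
\begin{equation}
\Phi(x)=x+J_AT(x),\qquad J_A=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.
\end{equation}

Let $h\in\bR^{N+1}$ and $z\in\bR^P$ be independent standard Gaussian vectors. When $u,v\ne0$, write $\hat u=u/|u|$, $\hat v=v/|v|$ and
\[
a=h\cdot\hat u,\qquad b=z\cdot\hat v,\qquad R=z\hat u^\top-\hat vh^\top .
\]
The mean-field map is obtained by putting $R$ in place of $A$:
\begin{align}
\Psi(x)&=x+J_RT(x)\nonumber\\
&=\big(q-|v|(h-b\hat u),\;r-|u|(z-a\hat v)\big).\label{eq:psi}
\end{align}
Call $x$ \textit{admissible} if $u,v\neq0$ and $a,b\ge0$. A \textit{mean-field solution} is an admissible zero of $\Psi$.

\begin{proposition}\label{prop}
Let $\lambda>0$, and let $\cB$ be a deterministic open set on which $u,v\ne0$. Let $F_\cB$ be the event that $\cB$ contains a mean-field solution. For every $N$ and $P$,
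\[
\bP(x_A\in\cB)\le\sqrt{2\pi}\;\bE\big[(|h|+|z|)\one_{F_\cB}\big].
\]
\end{proposition}

The mechanism is the following. At a fixed $x$, the averaged Jacobian of $\Phi$ is a sum $\sum_k k!\,m_k$ with $m_k\ge0$. The Jacobian of $\Psi$ is at least $\sum_k(ab)^km_k$, with the same $m_k$. The value of $\Psi$ and the $m_k$ depend on $(a,b)$ only through $b-a$. Since
\[
e^{-(a^2+b^2)/2}=e^{-(b-a)^2/2}\,e^{-ab},
\]
integrating out the product $ab$ supplies the factorials.

To deduce Theorem~\ref{thm:main}, we use Eq.~\eqref{eq:sc} to write down one approximate zero of $\Psi$. Monotonicity of $\Psi$ then forces every mean-field solution to have nearly the same errors.

\section{Ridgeless Limit and Capacity}\label{sec:ridgeless}

The ridgeless curves of~\cite{CC} arise by sending $\lambda\to0$ in the formulas of Theorem~\ref{thm:main}. Since the constant in Proposition~\ref{prop} depends on neither $\lambda$ nor $\Sigma$, we can also take the limits in the opposite order. At $\lambda=0$, the estimator is the minimizer of $\cE_{tr}$ of least norm. By the predicted scalars $(\tilde\lambda,C,W,\gamma,\theta)$ we then mean any limit point of their values as $\lambda\downarrow0$ at fixed $N$.

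\begin{theorem}\label{thm:ridgeless}
Let $\lambda\ge0$ depend arbitrarily on $N$, and impose no bound on $\Sigma$. If the numerator $W$ and the denominator $1-g\gamma$ in Eq.~\eqref{eq:sc} stay bounded away from zero, then $\cE_g-C\to0$ in probability and $\cE_{tr}-C_{tr}\to0$ in mean.
\end{theorem}

For $\varepsilon>0$, the hypothesis holds at every load and ridge if either $E_\infty\ge1/K$ or $\Sigma$ has bounded condition number. The latter case includes the toy model of~\cite{CC}. If the condition number is bounded and $\alpha$ stays away from $1$, then $\cE_g-C\to0$ in mean as well. Appendix~\ref{app:ridgeless} proves these statements and checks the hypothesis for $\varepsilon=0$.

The two ridgeless phases follow from
\begin{equation}\label{eq:phase}
\tilde\alpha(1-\theta)=\tr(I-G^{-1}),\quad \tilde\alpha\gamma=\tr(I-G^{-1})^2 .
\end{equation}
If $\tilde\lambda$ has a positive limit as $\lambda\downarrow0$, then $\theta=0$, $\tilde\alpha<1$ and $C_{tr}=0$. Otherwise $G^{-1}\to0$, so that $\tilde\alpha\ge1$ and
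\[
C=\frac{E_\infty}{1-g/\tilde\alpha},\qquad C_{tr}=\Big(1-\frac1{\tilde\alpha}\Big)^2fg\,C .
\]
This is the transition at $\alpha f(\tilde\varepsilon)=1$ found in~\cite{CC}. For $\varepsilon>0$ we have $g<1$, and Theorem~\ref{thm:ridgeless} applies at the transition itself.

\section{Discussion}

The learning curves of $\varepsilon$-SVR follow from one determinant inequality, one monotonicity inequality and a few variance bounds. Convexity makes the minors in the determinant expansion positive, and it makes the mean-field map injective on admissible points. The self-consistent equations enter only as the values of four Gaussian expectations.

We have kept to the model of~\cite{CC}. The theorems of~\cite{Loureiro,AMS} cover other losses and teachers and give exponential deviation bounds, which we do not claim. The proof of Proposition~\ref{prop} uses little about $T$ beyond its being a Lipschitz gradient of a convex function in each of $q$ and $r$, so it may also shorten the analysis of other estimators.

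\begin{thebibliography}{99}
\bibitem{CC} A. Canatar and S. Chung, Statistical mechanics of support vector regression, arXiv:2412.05439.
\bibitem{DM} D. Donoho and A. Montanari, Probab. Theory Relat. Fields \textbf{166}, 935 (2016).
\bibitem{EK} N. El Karoui, Probab. Theory Relat. Fields \textbf{170}, 95 (2018).
\bibitem{Gordon} Y. Gordon, Israel J. Math. \textbf{50}, 265 (1985).
\bibitem{Stojnic} M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, in \textit{Conference on Learning Theory} (2015), pp. 1683--1709.
\bibitem{Loureiro} B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, Adv. Neural Inf. Process. Syst. \textbf{34}, 18137 (2021), arXiv:2102.08127.
\bibitem{SKA} H. Sifaou, A. Kammoun, and M.-S. Alouini, A precise performance analysis of support vector regression, arXiv:2105.10373.
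\bibitem{GMH} R. Ghane, V. Malik, and B. Hassibi, A convex Gaussian min-max theorem for matrix variables, arXiv:2612.44434.
\bibitem{MH} V. Malik and B. Hassibi, Deriving approximate message passing from the convex Gaussian min-max theorem, arXiv:2606.27769.
\bibitem{MM} L. Miolane and A. Montanari, Ann. Statist. \textbf{49}, 2313 (2021).
\bibitem{MRSY} A. Montanari, F. Ruan, Y. Sohn, and J. Yan, The generalization error of max-margin linear classifiers, arXiv:1911.01544.
\bibitem{MBB} A. Maillard, G. Ben Arous, and G. Biroli, Landscape complexity for the empirical risk of generalized linear models, arXiv:1912.02143.
\bibitem{AMS} K. Asgari, A. Montanari, and B. Saeed, Local minima of the empirical risk in high dimension: General theorems and convex examples, arXiv:2502.01953.
\bibitem{GG} C. D. Godsil and I. Gutman, On the matching polynomial of a graph, in \textit{Algebraic Methods in Graph Theory} (North-Holland, 1981).
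\bibitem{Panahi} A. Panahi, A Gaussian comparison theorem for training dynamics in machine learning, arXiv:2603.09310.
\bibitem{EG} L. C. Evans and R. F. Gariepy, \textit{Measure Theory and Fine Properties of Functions} (CRC Press, 1992), Sec. 3.3.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, SIAM Rev. \textbf{53}, 217 (2011), Proposition A.3.
\end{thebibliography}

\appendix
\onecolumngrid

\section{Comparison Inequality}\label{app:comparison}

Here, we prove Proposition~\ref{prop}. We use the change-of-variables formula in the following form~\cite{EG}. If $F$ is a locally Lipschitz map from an open subset of $\bR^d$ to $\bR^d$, $E$ is a measurable subset of its domain, and $\varphi\ge0$ is Borel, then
\begin{equation}\label{eq:area}
\int_E\varphi(F(x))\,|\det\partial F(x)|\,dx=\int\varphi(j)\,\#\{x\in E:F(x)=j\}\,dj .
\end{equation}

\subsection{Monotonicity}

Primes mark quantities attached to a second point $x'$. Since $\eta$ is nondecreasing and $1$-Lipschitz,
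\begin{equation}\label{eq:Delta}
(x-x')\cdot\big(T(x)-T(x')\big)\ \ge\ \Delta:=|S^{1/2}(q-q')|^2+\lambda|v-v'|^2\ \ge\ \frac{|u-u'|^2}{\|S\|}+\lambda|v-v'|^2 .
\end{equation}
Suppose that $u,v,u',v'\ne0$. The vector $\Psi(x)-x=J_RT(x)$ is orthogonal to $T(x)$, and Eq.~\eqref{eq:psi} gives
\[
\big(\Psi(x)-x\big)\cdot T(x')=|v||u'|\,(b\,\hat u\cdot\hat u'-a')+|u||v'|\,(a\,\hat v\cdot\hat v'-b').
\]
Add the same expression with the two points exchanged, and use $1-\hat u\cdot\hat u'=\frac12|\hat u-\hat u'|^2$ and its analogue for $\hat v$. With $s=|u|/|u'|$ and $t=|v|/|v'|$, we obtain
\begin{equation}\label{eq:mono}
\boxed{\big(\Psi(x)-\Psi(x')\big)\cdot\big(T(x)-T(x')\big)\ge\Delta+\frac{|u'||v'|}2\Big[(tb+sb')|\hat u-\hat u'|^2+(sa+ta')|\hat v-\hat v'|^2\Big].}
\end{equation}
This holds whatever the signs of $a,b,a',b'$. If both points are admissible and $\Psi(x)=\Psi(x')$, it gives $\Delta=0$ and hence $T(x)=T(x')$. Then $x=x'$, because $\Psi(x)-x$ depends only on $T(x)$. Thus $\Psi$ is injective on admissible points.

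\subsection{Determinant Calculation}

Fix $x$ with $u,v\ne0$, outside the null set where some $|r_\mu|=\varepsilon$. The derivative $D=\partial T(x)$ is symmetric and positive semidefinite. Differentiating $J_RT=\big((z\cdot v)\hat u-|v|h,\ (h\cdot u)\hat v-|u|z\big)$ gives
\begin{equation}
\partial\Phi=I+J_AD,\qquad \partial\Psi=I+(J_R+L)D,\qquad
L=\diag\Big(\frac{b|v|}{|u|}(I-\hat u\hat u^\top),\ \frac{a|u|}{|v|}(I-\hat v\hat v^\top)\Big).
\end{equation}
Choose orthonormal bases of $\bR^{N+1}$ and $\bR^P$ that begin with $\hat u$ and $\hat v$, and call the remaining indices \textit{transverse}. The bases are deterministic, since $x$ is fixed. In them $L$ is diagonal, $h=(a,h_\perp)$ and $z=(b,z_\perp)$. We may realize $A$ so that
\begin{equation}
A=\begin{pmatrix}\omega&-h_\perp^\top\\ z_\perp&B\end{pmatrix},\qquad
R=\begin{pmatrix}b-a&-h_\perp^\top\\ z_\perp&0\end{pmatrix},
\end{equation}
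where $\omega$ and the entries of $B$ are further independent standard normals. Fix $\omega,h_\perp,z_\perp$, and consider any $a,b>0$ with $b-a=\omega$. Then $Au=Ru$ and $A^\top v=R^\top v$, so that $\Phi(x)=\Psi(x)$.

Suppose first that $D$ is invertible, and put $H=D^{-1}+J_R$. A real matrix with positive definite symmetric part has positive principal minors. This applies to $H$, to $H+J_{A-R}$ and to $H+L$, so both Jacobian determinants are positive. Let $m_k\ge0$ be $\det D$ times the sum of the principal minors of $H$ obtained by deleting $k$ transverse $u$-indices and $k$ transverse $v$-indices. It depends on $(a,b)$ only through $\omega$.

\medskip\noindent\textbf{The Jacobian of $\Phi$:}
Expand $\det(H+J_{A-R})$ over permutations and then into monomials in $B$. An entry $B_{\mu i}$ occupies the two positions $(i,\mu)$ and $(\mu,i)$, with opposite signs. A monomial has nonzero mean only if it takes each of its entries from both positions. The permutation then contains the transposition $(i\,\mu)$, which contributes $(-1)\,\bE(-B_{\mu i}^2)=1$. The surviving terms are therefore indexed by matchings between transverse $u$- and $v$-indices, each weighted by the minor of $H$ on the unmatched indices. Two sets of size $k$ can be matched in $k!$ ways, so
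\begin{equation}
\bE_B\det\partial\Phi=\sum_k k!\,m_k .
\end{equation}

\noindent\textbf{The Jacobian of $\Psi$:}
Expand $\det(H+L)$ in the diagonal entries of $L$. The minor of $H$ with $k$ transverse $u$-indices and $l$ transverse $v$-indices deleted has coefficient $(b|v|/|u|)^k(a|u|/|v|)^l$. All terms are positive. Keeping those with $k=l$ gives
\begin{equation}
\det\partial\Psi\ge\sum_k(ab)^k\,m_k .
\end{equation}

\noindent\textbf{Comparing the two:}
The map $(a,b)\mapsto(\omega,y)=(b-a,ab)$ is a bijection from $(0,\infty)^2$ to $\bR\times(0,\infty)$. Since $k!=\int_0^\infty y^ke^{-y}dy$,
\begin{equation}\label{eq:det}
0\le\bE_B\det\partial\Phi\le\int_0^\infty e^{-y}\det\partial\Psi\,dy .
\end{equation}
Both sides are polynomials in $D$. Replacing $D$ by $D+\delta I$ and letting $\delta\downarrow0$ extends Eq.~\eqref{eq:det}, and the nonnegativity of both determinants, to singular $D$.

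Multiply Eq.~\eqref{eq:det} by $\varphi(\Phi(x))=\varphi(\Psi(x))$, which depends on neither $B$ nor $y$, and average over $\omega,h_\perp,z_\perp$. Because
\[
\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\,e^{-y}\,d\omega\,dy=\sqrt{2\pi}\,(a+b)\,\frac{e^{-(a^2+b^2)/2}}{2\pi}\,da\,db,
\]
we find, for every Borel $\varphi\ge0$,
\begin{equation}\label{eq:pointwise}
\boxed{\bE\big[\varphi(\Phi(x))\,|\det\partial\Phi(x)|\big]\le\sqrt{2\pi}\;\bE\big[(a+b)\one_{a,b>0}\;\varphi(\Psi(x))\,|\det\partial\Psi(x)|\big].}
\end{equation}

\subsection{Changing Variables}

Let $\cU$ be an open set whose closure is a compact subset of $\cB$. Let $\varphi$ be the uniform probability density on the ball of radius $\delta$ around $0$. Integrate Eq.~\eqref{eq:pointwise} over $x\in\cU$, bound $a+b$ by $|h|+|z|$, and apply Eq.~\eqref{eq:area} on both sides. Since $\Psi$ is injective on admissible points,
\begin{equation}\label{eq:delta}
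\bE\int_{\Phi(\cU)}\varphi(j)\,dj\le\sqrt{2\pi}\;\bE\Big[(|h|+|z|)\,\one\big\{|\Psi(x)|\le\delta\text{ for some admissible }x\in\cU\big\}\Big].
\end{equation}

If $x_A\in\cU$, then $\Phi(\cU)$ contains a neighborhood of $0$. To see this, take $j=(j_1,j_2)$ and solve Eq.~\eqref{eq:svr} with the label vector shifted by $-ASj_1-j_2$. Let $r$ be the residual and put $q=j_1-A^\top\eta(r)/\lambda$. Optimality gives $r=A(u_0+Sq)+j_2$, that is, $\Phi(q,r)=j$. By strong convexity of Eq.~\eqref{eq:svr}, $(q,r)\to x_A$ as $j\to0$.

Now let $\delta\downarrow0$. By Fatou's lemma, the lower limit of the left side of Eq.~\eqref{eq:delta} is at least $\bP(x_A\in\cU)$. The events on the right decrease, and by compactness their intersection is contained in $F_\cB$. Letting $\cU$ increase to $\cB$ proves Proposition~\ref{prop}. \qed

\section{Training and Generalization Errors}\label{app:curves}

Here, we prove Theorem~\ref{thm:main}. We write $X\asymp Y$ when each side is at most a constant, independent of $N$, times the other.

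\subsection{Self-Consistent Equations}

Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\bE\,|\zeta|\,[|\zeta|-x]_+=f(x),\qquad\text{hence}\qquad 1-g(x)=\frac{x\,\bE[|\zeta|-x]_+}{f(x)}\ge0 .
\end{equation}
For a given $C>0$, the first equation in Eq.~\eqref{eq:sc} reads $1=\lambda/\tilde\lambda+\tr\Sigma(\tilde\lambda I+\tilde\alpha\Sigma)^{-1}$. Its right side decreases strictly in $\tilde\lambda$, so it has a unique root, which lies in $[\lambda,\lambda+\|\Sigma\|]$ and is continuous in $C$. At this root, $\gamma=\tr M(I-G^{-1})/\tilde\lambda\le1-\theta$. Extend $G$ to $\bR^{N+1}$ by a last diagonal entry $1$. Then $W=|G^{-1}u_0|^2$, and therefore
\begin{equation}\label{eq:interval}
\rho\,\big(1+\alpha\|\Sigma\|/\lambda\big)^{-2}\le\frac{W}{1-g\gamma}\le\rho\,\big(1+\|\Sigma\|/\lambda\big).
\end{equation}
The intermediate value theorem now gives a solution of Eq.~\eqref{eq:sc}. Fix any solution. Under the hypotheses of Theorem~\ref{thm:main}, Eq.~\eqref{eq:interval} shows that $C\asymp1$.

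\subsection{An Approximate Mean-Field Solution}\label{app:trial}

This subsection uses only $\lambda>0$ and $C\asymp1$. The latter implies $f\asymp g\asymp1$. Define the deterministic quantities
\begin{gather}
\tau=\sqrt C,\qquad \beta=\frac{\tau\sqrt{Pfg}}{\tilde\lambda},\qquad \nu=\frac{Pf}{\tilde\lambda},\qquad
b_*=\frac{\nu\tau}{\beta}=\sqrt{\frac{Pf}{g}},\qquad a_*=\frac{(\tilde\lambda-\lambda)\beta}{\tau}=(1-\theta)g\,b_*,\nonumber\\
p=G^{-1}u_0,\qquad Q=\beta SG^{-1}=\frac{\tau}{b_*}(I-G^{-1}).
\end{gather}
Here $G=I+\nu S$. Note that $0\le a_*\le b_*\asymp\sqrt N$ and $\nu\asymp\beta\sqrt N\asymp\tilde\lambda\beta^2$. Define $x'=(q',r')$ by
\begin{equation}\label{eq:trial}
u'=p+Qh,\qquad v'=\frac{\eta(\tau z)}{\tilde\lambda},\qquad
q'=\beta\Big(h-b_*\frac{u'}{\tau}\Big),\qquad r'=\tau\Big(z-a_*\frac{v'}{\beta}\Big).
\end{equation}
Then $T(x')=(u',v')$. Indeed, $u_0+Sq'=Gu'-\nu Su'=u'$, and $r'=\tau z-(1-\theta)\eta(\tau z)$ gives $\eta(r')=\theta\eta(\tau z)=\lambda v'$.

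We have $|p|^2=W$, $\Tr Q^2=Cg\gamma$ and $\Tr Q=\beta\tr M$. Eqs.~\eqref{eq:sc} and~\eqref{eq:stein} therefore give
\begin{equation}\label{eq:means}
\boxed{\bE|u'|^2=\tau^2,\qquad \bE\,h\cdot u'=\tau a_*,\qquad \bE|v'|^2=\beta^2,\qquad \bE\,z\cdot v'=\beta b_* .}
\end{equation}
Each of the following variables has variance $O(1/N)$; the last two are needed only in Appendix~\ref{app:ridgeless}:
\[
\frac{|h|^2}{N},\quad\frac{|z|^2}{N},\quad\frac{|v'|^2}{\beta^2},\quad\frac{z\cdot v'}{\beta\sqrt N},\quad |u'|^2,\quad\frac{h\cdot u'}{\sqrt N},\quad p\cdot u',\quad\frac{p\cdot h}{\sqrt N}.
\]
The first four are averages of independent terms of bounded variance. For the rest, use $\|Q\|^2=O(1/N)$ and $|p|^2+\Tr Q^2=C$ in
\[
\Var|u'|^2=4|Qp|^2+2\Tr Q^4,\quad \Var(h\cdot u')=|p|^2+2\Tr Q^2,\quad \Var(p\cdot u')=|Qp|^2,\quad\Var(p\cdot h)=|p|^2 .
\]
Let $\Omega$ be the event that all eight variables lie within $N^{-1/8}$ of their means. Chebyshev's inequality gives $\bP(\Omega^c)=O(N^{-3/4})$. By H\"older's inequality with exponents $4$ and $4/3$,
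\begin{equation}\label{eq:bad}
\bE\big[(|h|+|z|)\one_{\Omega^c}\big]=O\big(N^{1/2}N^{-9/16}\big)\to0 .
\end{equation}

From now on we work on $\Omega$, and all $o(\cdot)$ terms are uniform there. By Eq.~\eqref{eq:means},
\[
|u'|=\tau(1+o(1)),\qquad |v'|=\beta(1+o(1)),\qquad a'=a_*+o(\sqrt N),\qquad b'=b_*+o(\sqrt N).
\]
Comparing Eq.~\eqref{eq:trial} with Eq.~\eqref{eq:psi}, the two components of $\Psi(x')$ have norms $o(\beta\sqrt N)$ and $o(\sqrt N)$.

Let $x$ be any mean-field solution, and put $\ell=1+s+t$, with $s,t$ as in Eq.~\eqref{eq:mono}. Since $|u-u'|=O(1+s)$ and $|v-v'|=O(\beta(1+t))$, the left side of Eq.~\eqref{eq:mono} is $o(\nu\ell)$. Replacing $a',b'$ by $a_*,b_*$ on the right also costs $o(\nu\ell)$. Dropping the term with $sa\ge0$ leaves
\begin{equation}\label{eq:key}
\Delta+\frac{|u'||v'|}{2}\Big[(tb+sb_*)|\hat u-\hat u'|^2+ta_*|\hat v-\hat v'|^2\Big]=o(\nu\ell),
\end{equation}
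where every term on the left is nonnegative.

\subsection{Combining the Estimates}\label{app:combine}

Under the hypotheses of Theorem~\ref{thm:main}, $\tilde\lambda\asymp1$, $\nu\asymp\beta^2\asymp N$ and $\|S\|\le K/N$. By Eq.~\eqref{eq:Delta}, $\Delta\ge N|u'|^2(s-1)^2/K+\lambda|v'|^2(t-1)^2$. Eq.~\eqref{eq:key} then gives
\[
(s-1)^2+(t-1)^2=o(1+s+t),
\]
so $s,t\to1$. Hence, for each $\delta>0$ and all large $N$, on $\Omega$ no mean-field solution lies in the open set
\[
\cB=\Big\{x:\ u,v\ne0,\ \ \big||u|^2-C\big|+\big|\lambda^2|v|^2/P-C_{tr}\big|>\delta\Big\}.
\]
Proposition~\ref{prop} and Eq.~\eqref{eq:bad} give $\bP(x_A\in\cB)\to0$. At $x_A$, $u=0$ implies $v=0$, and $v=0$ implies that $w=0$ and that all labels lie in $[-\varepsilon,\varepsilon]$. This has probability $(1-f(\varepsilon/\sqrt\rho))^P\to0$. By Eq.~\eqref{eq:obs}, both errors converge in probability.

Comparing Eq.~\eqref{eq:svr} with its value at $w=0$ gives
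\begin{equation}\label{eq:ui}
\lambda|w|^2+P\,\cE_{tr}\le\sum_\mu(\bar y^\mu)^2 .
\end{equation}
Since $\cE_g\le2\rho+2K|w|^2/N$, both errors have bounded second moments, and convergence in mean follows.

For uniqueness, replace $(N,P)$ by $(nN,nP)$, each covariance matrix by $n$ diagonal copies of itself, and $\bar w$ by $n$ stacked copies. Eq.~\eqref{eq:sc} does not change. We have just shown that the $C$ of any solution equals $\lim_{n\to\infty}\bE\,\cE_g$. Thus $C$ is unique, and it determines $\tilde\lambda$. This proves Theorem~\ref{thm:main}. \qed

\section{Vanishing Ridge and Unbounded Spectra}\label{app:ridgeless}

\subsection{Proof of Theorem~\ref{thm:ridgeless}}

We may assume $\lambda>0$. Indeed, at fixed $N$ the minimizer of Eq.~\eqref{eq:svr} converges to the ridgeless estimator as $\lambda\downarrow0$. A zero ridge can thus be replaced by a positive one that changes the predicted scalars by at most $1/N$, and changes the errors by at most $1/N$ with probability at least $1-1/N$.

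Since $W\le\rho$, the hypothesis gives $C\asymp1$, so Appendix~\ref{app:trial} applies. We have $\lambda|v|/\sqrt P=\theta t\sqrt{fgC}\,(1+o(1))$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
s\to1,\qquad\theta(t-1)\to0
\end{equation}
along every sequence of realizations in $\Omega$ and of mean-field solutions. The argument of Appendix~\ref{app:combine} then gives convergence in probability, and Eq.~\eqref{eq:ui} gives convergence of the training error in mean.

In Eq.~\eqref{eq:key}, write $|v-v'|^2=|v'|^2\big[(t-1)^2+t|\hat v-\hat v'|^2\big]$. Since $\lambda|v'|^2\asymp\theta\nu$ and $|u'||v'|a_*\asymp(1-\theta)\nu$, we get
\begin{align*}
&\text{(a)}\ \ |S^{1/2}(q-q')|^2=o(\nu\ell), &&\text{(b)}\ \ \theta(t-1)^2=o(\ell),\\
&\text{(c)}\ \ (s+tb/b_*)\,|\hat u-\hat u'|^2=o(\ell), &&\text{(d)}\ \ t\,|\hat v-\hat v'|^2=o(\ell).
\end{align*}
After passing to a subsequence, one of two cases holds.

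\medskip\noindent\textbf{The case $t=O(1+s)$:}
Since $\nu SG^{-2}\preceq I$, we have $|S^{1/2}p|^2\le\rho/\nu$. By (a), $p\cdot(u-u')=p\cdot S(q-q')=o(\sqrt\ell)$. By (c), $|u-su'|=s|u'||\hat u-\hat u'|=o(\sqrt{s\ell})$. Subtracting gives $(s-1)\,p\cdot u'=o(1+s)$. As $p\cdot u'=W+o(1)$ is bounded below, $s\to1$. Then $\ell$ is bounded, and (b) completes Eq.~\eqref{eq:goal}.

\medskip\noindent\textbf{The case $t/(1+s)\to\infty$:}
Now $\ell\sim t\to\infty$, and (b) gives $\theta t\to0$, which is the second half of Eq.~\eqref{eq:goal}. By (d), $|\hat v-\hat v'|\to0$, so $b=b_*+o(\sqrt N)$. Then (c) gives $|\hat u-\hat u'|\to0$, so $a=a_*+o(\sqrt N)$.

Suppose $\varepsilon>0$. The relation $v=\eta(r)/\lambda$ implies $r\cdot\hat v=\varepsilon\|\hat v\|_1+\lambda|v|$, and likewise at $x'$. Here $\|\hat v-\hat v'\|_1=o(\sqrt N)$ and $\lambda|v'|\le\lambda|v|=O(\theta t\sqrt N)=o(\sqrt N)$. On the other hand, $r\cdot\hat v=|u|(b-a)$ by Eq.~\eqref{eq:psi}. Hence
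\[
o(\sqrt N)=r\cdot\hat v-r'\cdot\hat v'=(s-1)\,\tau\,(b_*-a_*)+o\big((1+s)\sqrt N\big).
\]
Since $\tilde\varepsilon\asymp1$, Eq.~\eqref{eq:stein} gives $b_*-a_*\ge(1-g)b_*\asymp\sqrt N$. Thus $s\to1$.

Suppose $\varepsilon=0$. We show that this case cannot occur. At a zero of $\Psi$ we have $q\cdot u=-r\cdot v=-\lambda|v|^2$, so
\[
-u_0\cdot q=\lambda|v|^2+|S^{1/2}q|^2=o(t\nu).
\]
The last step uses $\lambda|v|^2\asymp\theta t^2\nu$, estimate (a), and $|S^{1/2}q'|^2=q'\cdot(u'-u_0)=O(\nu)$. Also $q/t=|v'|(h-b\hat u)$ differs from $q'$ by $o(\nu)$ in norm, so $u_0\cdot q'=o(\nu)$. But $q'=G^{-1}(\beta h-\nu u_0)$ and $G^{-1}\succeq G^{-2}$ give
\[
u_0\cdot q'=\beta\,p\cdot h-\nu\,u_0\cdot p\le o(\nu)-\nu W,
\]
a contradiction. \qed

\subsection{Checking the Hypothesis}

The following bounds are uniform in $\lambda>0$, so they also hold for the limit points at $\lambda=0$.

\begin{itemize}
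\item \textbf{Below capacity.} Suppose $\Sigma$ has condition number at most $K$, and put $y=\|G\|-1$. Eq.~\eqref{eq:phase} gives $y/(K+y)\le\tilde\alpha$ and $\gamma\le y/(1+y)$, and we have $W\ge\rho/(1+y)^2$. The hypothesis thus holds whenever $\tilde\alpha$ stays below a constant smaller than $1$. This covers $\varepsilon=0$ with $\alpha\le1-1/K$.

\item \textbf{Positive tube size.} We have $\rho\ge W\ge C\big(1-g(\varepsilon/\sqrt C)\big)$. For $\varepsilon>0$, Eq.~\eqref{eq:stein} shows that the last expression is positive, continuous in $C$, and tends to infinity with $C$. So $C$ is bounded, and since $1-g\gamma=W/C$, only a lower bound on $W$ is needed. One is $W\ge E_\infty$. If instead the condition number is bounded, $W\to0$ would force $C\to0$ and $\tilde\alpha\to0$, contradicting the previous item.

\item \textbf{Zero tube size above capacity.} If $\varepsilon=0$, $\alpha\ge1+1/K$ and $E_\infty\ge1/K$, use $\gamma\le1/\alpha$ and $W\ge E_\infty$. If $\varepsilon=\lambda=E_\infty=0$ and $\alpha>1$, the hypothesis fails, but $w=w_*$ almost surely and both errors vanish, as predicted.
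\end{itemize}

\subsection{Averaged Generalization Error}

Suppose, in addition to the hypothesis of Theorem~\ref{thm:ridgeless}, that $\Sigma$ has condition number at most $K$ and $|\alpha-1|\ge1/K$. Let $Z$ be the $P\times N$ matrix with rows $\xi^\mu$, let $Z^+$ be its pseudoinverse, and let $Y$ be the label vector. The weights lie in the span of the $\psi^\mu$. By Eq.~\eqref{eq:ui}, the vector of fitted values has norm at most $2|Y|+\varepsilon\sqrt P$. Hence, for every $\lambda\ge0$,
\[
\sqrt{\cE_g}\le\sqrt\rho+\sqrt K\,\|Z^+\|\,\big(2|Y|+\varepsilon\sqrt P\big).
\]
For this step only, we quote a standard tail bound~\cite{HMT}. If $P,N\ge2$ and $d=|P-N|+1$, then for all $y>0$,
\[
\bP\big(\|Z^+\|\ge y\big)\le\bigg(\frac{e\sqrt{\max(P,N)}}{d\,y}\bigg)^{d}.
\]
Since $d\asymp N$, each fixed moment of $\sqrt N\|Z^+\|$ is bounded for large $N$. Thus $\cE_g$ has a bounded second moment, and $\bE|\cE_g-C|\to0$.

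\end{document}
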